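# Teaching a Black Box Learner with a Nearly Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In black box machine teaching, a Teacher leads a Learner to a target hypothesis without knowing the Learner's class or algorithm. Cicalese, Filho, Laber and Molinaro [ICML 2020] showed that $O(t\log m\log n)$ examples suffice, where $t$ is the size of a smallest teaching set, $m$ is the number of examples and $n$ is the number of hypotheses. We give an efficient Teacher that keeps this guarantee and also sends $O(td\log m\log(2t)\log\log(4t))$ examples in expectation, where $d$ is the VC dimension. It needs no knowledge of $t$, $d$ or $n$, and the Learner may be fully adaptive. We then show that, outside degenerate parameter ranges, every Teacher needs $\Omega(t\log m\cdot\min\{\log n,\ d\log(2t)\})$ examples, even with unlimited computation. This determines the cost of black box teaching, in all four parameters, up to a factor $O(\log\log(4t))$.

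## 1 Introduction

In Machine Teaching, a Teacher who knows a target hypothesis selects labeled examples that lead a Learner to it. If the Teacher knows the Learner's hypothesis class, the number of examples it needs is the size $t$ of a smallest teaching set [8]. Dasgupta et al. [6] asked what can be done when the class is hidden and the Teacher only sees the hypotheses that the Learner proposes. They connected this problem to online set cover. Cicalese et al. [5] then gave a Teacher that sends $O(t\log m\log n)$ examples with high probability, without knowing the number $n$ of hypotheses.

For most classes of interest, $\log n$ grows with the dataset. For linear classifiers in dimension $d$, for instance, it can be of order $d\log m$, and the bound becomes $O(td\log^2m)$. In statistical learning one would replace $\log n$ by the VC dimension. Here, however, the Learner sees every example sent and thereby influences the distribution of the next ones, and the usual VC sampling bounds fail against adversaries of this kind [2, 3].

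We show that a suitable Teacher can nevertheless replace $\log n$ by roughly $d\log t$, and that no Teacher can do substantially better.

### 1.1 Notation and Model

We use the realizable, worst-case model of [5]. The Teacher knows a set $\mathcal X$ of $m\ge2$ examples and a target $h^*:\mathcal X\to\mathcal Y$. The Learner has a fixed class $\mathcal H\ni h^*$ of $n\ge2$ hypotheses, hidden from the Teacher. In each round the Learner shows a hypothesis consistent with all the examples it has received. It may choose this hypothesis in any way that depends on the past. The Teacher then sends a possibly empty set of correctly labeled examples. The interaction ends when the Learner shows $h^*$.

Let $\mathrm{wrong}(h)=\{x:h(x)\ne h^*(x)\}$ and $\mathcal W=\{\mathrm{wrong}(h):h\in\mathcal H\}$. A *teaching set* meets every nonempty member of $\mathcal W$, and $t=\mathcal{TS}(\mathcal H,h^*)$ is the smallest size of one. Let $d$ be the VC dimension of $\mathcal W$. For binary labels this is the VC dimension of $\mathcal H$. We always have $1\le d\le\log n$ and $1\le t\le\min\{m,n-1\}$.

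We write $\log$ for $\log_2$, $[k]$ for $\{1,\dots,k\}$, and $f(E)$ for $\sum_{x\in E}f(x)$.

### 1.2 Contributions and Related Work

Our first contribution is a Teacher that knows none of $t,d,n$, reaches $h^*$ with probability one, and sends
$$O\big(t\log m\cdot\min\{\log n,\ d\log(2t)\log\log(4t)\}\big)$$
examples in expectation (Theorems 1 and 2). It also retains the high-probability guarantee of [5, Theorem 2]. For fixed $t$ and $d$, the bound drops from $O(\log^2m)$ to $O(\log m)$.

Like the Teachers of [5, 6], ours uses multiplicative weights and randomized rounding in the manner of [1]. The new ingredient is a rule that discounts the weights of examples that have grown quickly. The analysis combines the ghost sample technique [10] with an encoding argument that previews a sparse random part of the future. One step bounds the effect of deleting points on a number of labelings. Wu and Szpankowski [14] use a coordinate-deletion inequality for a similar purpose with i.i.d. points.

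The closest upper bound is due to Bhore, Gupta and Kumar [4]. For online hitting set with VC dimension $d$, they obtain expected cost $O(td\log m\log(td\log m))$ in our notation. Their result is stated in the usual competitive setting, where requests do not react to the algorithm's random choices. Ours handles such reactions and has no $\log d$ or $\log\log m$ term, but it has an extra factor $\log\log(4t)$.

Our second contribution is the unconditional lower bound
$$\Omega\big(t\log m\cdot\min\{\log n,\ d\log(2t)\}\big)$$
(Theorem 3). Thus the factor $\log t$ cannot be avoided. Moreover, when only $m$ and $n$ are bounded, $\Omega(\log m\log n)$ examples are needed even if a single example forms a teaching set.

The lower bound in [5, Appendix D], adapted from Korman [11], applies to polynomial-time Teachers and assumes $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Following Doron-Arad and Naor [7], Levin [12] proved an unconditional lower bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$ on the competitive ratio of online set cover. Our construction shares two features with Levin's: a gadget with $2^{O(k)}$ requests that forces overhead $\Omega(k)$, and a composition of gadgets along a hidden path, which goes back to [11]. We use the Learner's adaptivity to avoid the $\log\log$ loss, and we also control $t$ and $d$.

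Our two bounds match up to constants when $t=O(1)$ or $\log n=O(d\log(2t))$. In general a factor $\log\log(4t)$ remains, and we do not know whether it can be removed.

## 2 Teaching a Worst-case Learner

### 2.1 The Basic Teacher

The algorithm $\mathcal A_{\text{reset}}$ (Figure 1) takes an integer $L\ge8$ and a sampling rate $\lambda\ge1$. Put
$$T=2^L,\qquad N=T\lceil\log(2Tm)\rceil,\qquad \beta=(8L)^6 .$$
Rounds are numbered $0,\dots,N-1$. For $0\le k\le L$, a *block of level $k$* is an interval $[i2^k,(i+1)2^k)$ of rounds. Blocks of level $L$ are *epochs*. We write $s^{(k)}$ for the first round of the level-$k$ block containing $s$, and $v(s)$ for the largest $k\le L$ such that $2^k$ divides $s$.

The algorithm raises the weights of the examples on which the Learner errs, and samples according to the increase. The variable $z_s(x)$ records the accumulated logarithmic growth of $x$. From time to time $x$ is *reset*, which divides its weight by a factor that depends on its recent growth.

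> **Algorithm $\mathcal A_{\text{reset}}(L,\lambda)$**
>
> 1. Set $w(x)=1/m$, $\theta(x)=0$ and $z_0(x)=0$ for all $x$.
> 2. For $s=0,\dots,N-1$:
>    - **(Resets)** For each $x$ with $w(x)\beta^{v(s)}\ge\theta(x)$, divide $w(x)$ by
>    $$\phi_s(x)=2+\sum_{k=v(s)+1}^{L}4^{v(s)-k}\big(z_s(x)-z_{s^{(k)}}(x)\big),$$
>    and then set $\theta(x)=w(x)\beta^{v(s)}$. Let $w_s$ denote the weights after this step.
>    - Receive $H_s$. If $H_s=h^*$, return it. Let $E_s=\mathrm{wrong}(H_s)$. The round is *heavy* if $w_s(E_s)\ge12$, and *light* otherwise.
>    - **(Weight update)** Let $q_s(x)=w_s(x)/\max\{1,w_s(E_s)\}$ for $x\in E_s$, and $q_s(x)=0$ otherwise. Set $w=w_s+q_s$ and $z_{s+1}(x)=z_s(x)+\log\big(1+q_s(x)/w_s(x)\big)$.
>    - **(Sampling)** Send each $x$ independently with probability $1-\exp(-\lambda q_s(x))$.
> 3. Return HEAVY if at least $N/2$ rounds were heavy, and LIGHT otherwise.

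*Figure 1: The Teacher with resets.*

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for every Learner, conditionally on any earlier interaction. $\mathcal A_{\text{reset}}(L,\lambda)$ sends at most $\lambda N$ examples in expectation, and:*

*(a) if $2^L\ge256t$, it never returns* LIGHT;

*(b) if $\lambda\ge\log n$, it returns* HEAVY *with probability at most $n^{-10}$;*

*(c) if $\lambda\ge c_0\,dL\log L$, it returns* HEAVY *with probability at most $1/4$.*

**Proof of Theorem 1.** The bound on the number of examples follows from $q_s(\mathcal X)\le1$. For the analysis, if $h^*$ is reached we continue through round $N-1$ with $E_s=\emptyset\in\mathcal W$.

A *period* of $x$ lasts from one of its resets until just before the next one, or until the end of the run. Within a period the weight of $x$ does not decrease. Since $v(b+2^{v(b)})\ge v(b)$, a period that starts in round $b$ is contained in the block
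$$B(b)=[b,\ b+2^{v(b)}).$$
In particular, every example is reset at the start of each epoch, with divisor $2$.

**Lemma 1.** *The total weight never exceeds $2T$. If $w_{\rm end}$ denotes the final weights, then*
$$w_{\rm end}(\mathcal X)+\sum_{(b,x):\ x\text{ is reset in round }b}\phi_b(x)w_b(x)\ \le\ 3N. \tag{1}$$

*Proof.* The total weight starts at $1$, is halved at the start of each epoch, and gains at most $T$ during an epoch. This gives the first claim.

The term $\phi_b(x)w_b(x)$ is the weight of $x$ just before the reset, and the reset removes at least half of it. The removed weight and the final weight add up to at most $N+1$. Hence the left side of (1) is at most $2(N+1)\le3N$. □

The next lemma holds because the resets inside an epoch cancel at most half of an example's growth.

**Lemma 2.** *For every $x$ we have $z_N(x)\le4N/T$.*

*Proof.* Fix $x$ and an epoch, and let $Z$ be the increase of $z(x)$ in that epoch. Let $b_0<\dots<b_r$ be the resets of $x$ in the epoch, so that $v(b_0)=L$.

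Consider two consecutive resets $b<a$ in this list. The reset rule gives
$$z_a(x)-z_b(x)\ge(v(b)-v(a))\log\beta .$$
Also $v(a)\ne v(b)$. Indeed, either $a\in B(b)$ and $v(a)<v(b)$, or $a=b+2^{v(b)}$ with $v(b)<L$, and then $v(a)>v(b)$. So the sequence $v(b_i)$ changes at every step, and its decreases add up to at most $Z/\log\beta$. It starts at its maximum, so the same bound holds for its increases. Therefore $r\le2Z/\log\beta$.

A block of level $k$ contains $2^{i-1}$ rounds $s$ with $v(s)=k-i$, for $1\le i\le k$. The growth of $z(x)$ in this block is therefore counted in $\sum_i(\phi_{b_i}(x)-2)$ with total coefficient at most $\sum_{i\ge1}2^{i-1}4^{-i}=1/2$. Summing over blocks and levels gives $\sum_{i=1}^r\phi_{b_i}(x)\le2r+LZ/2$. Since $\log\phi\le\log(4L)+\phi/(4L)$,
$$\sum_{i=1}^r\log\phi_{b_i}(x)\le r\log(8L)+\frac Z8\le\frac Z3+\frac Z8\le\frac Z2 .$$
The reset at $b_0$ contributes $\log 2=1$. Adding over the $N/T$ epochs,
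$$\log(2T)\ge\log w_{\rm end}(x)\ge-\log m+\tfrac12z_N(x)-N/T .$$
The lemma follows from $\log(2Tm)\le N/T$. □

To prove (a), suppose that $h^*$ is not reached, and fix a teaching set of size $t$. In each light round, $z$ grows by at least $\log(13/12)\ge1/12$ on one of its members. By Lemma 2 there are at most $48tN/T<N/2$ light rounds.

Part (b) is the martingale argument of [5]. For a fixed $E\in\mathcal W$, the process
$$\mathbf 1[\text{no example of }E\text{ is sent in rounds }0,\dots,s-1]\cdot\exp\Big(\lambda\sum_{a<s}q_a(E)\Big)$$
is a nonnegative martingale starting at $1$. If $E_s=E$ in a heavy round, then $\sum_{a<s}q_a(E)\ge11$ and the process is at least $\exp(11\lambda)$. By the maximal inequality and a union bound, a heavy round occurs with probability at most $n\exp(-11\lambda)\le n^{-10}$.

### 2.2 Guarantee Based on the VC Dimension

It remains to prove (c). Call a pair $(a,x)$ with $x\in E_a$ a *use*. The use is *repeated* if $x\in E_s$ for some later round $s$ in the same period of $x$. Let $Q$ be the sum of $q_a(x)$ over all repeated uses.

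In a heavy round, $q_a(\mathcal X)=1$ and $q_a(x)\le w_a(x)/12$. Each period has at most one use that is not repeated. By (1), the weights at the ends of all periods add up to at most $3N$. So the output HEAVY implies $Q\ge N/2-3N/12=N/4$. By Markov's inequality, it suffices to prove
$$\mathbb E\,Q\le N/16. \tag{2}$$

The idea is that in a repeated use the example cannot have been sent, since the Learner errs on it later. The Learner's future hypotheses thus reveal about $\lambda Q$ of the Teacher's coin flips. We show that the relevant parts of these hypotheses can be described in advance with few bits, which forces $Q$ to be small.

Let $U$ be a finite set whose elements are labeled by examples, with repetitions allowed. The *trace* of $E\subseteq\mathcal X$ on $U$ consists of the elements whose label is in $E$. For $\mathcal V\subseteq\mathcal W$, let $\mathrm{tr}(\mathcal V,U)$ be the number of distinct traces of members of $\mathcal V$. We use two standard facts about families of VC dimension at most $d$.

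- Sauer's lemma [13] gives $\mathrm{tr}(\mathcal V,U)\le\sum_{i\le d}\binom{|U|}{i}\le(3+3|U|/d)^d$.
- At most $d\cdot\mathrm{tr}(\mathcal V,U)$ unordered pairs of traces differ in exactly one element [9].

**Lemma 3 (Thinning).** *Fix a nonempty $\mathcal V\subseteq\mathcal W$, a set $U$ and $K\ge1$. If $U'$ keeps each element of $U$ independently with probability $1/K$, then*
$$\log\mathrm{tr}(\mathcal V,U)-\mathbb E\log\mathrm{tr}(\mathcal V,U')\le2d\ln K .$$

*Proof.* Write $f(S)=\log\mathrm{tr}(\mathcal V,S)$. For $g\in S$, let $r_g$ be the number of pairs of traces on $S$ that differ only in $g$, divided by $\mathrm{tr}(\mathcal V,S)$. Then $r_g\le1/2$ and $\sum_gr_g\le d$. Hence
$$\sum_{g\in S}\big(f(S)-f(S\setminus\{g\})\big)=\sum_{g\in S}-\log(1-r_g)\le\sum_{g\in S}2r_g\le2d .$$
Let $U_p$ keep each element with probability $p$. For $S=U_p$, the expectation of the left side equals $p\frac{d}{dp}\mathbb Ef(U_p)$. Divide by $p$ and integrate from $1/K$ to $1$. □

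**Tickets.** We implement the sampling as follows. For every round $b$ and example $x$, take an independent Poisson process of rate $2\lambda$ on $(0,2T]$. Each of its points $u$ gives a *ticket* $g=(b,x,u)$, labeled by $x$. An independent fair coin declares each ticket *real* or *ghost*.

The ticket is *drawn* in round $a$ if the current period of $x$ started in round $b$ and $w_a(x)<u\le w_a(x)+q_a(x)$. An example is sent exactly when one of its real tickets is drawn. For fixed $(b,x)$ these intervals are disjoint and increasing, so this reproduces the law of the algorithm. The ghost tickets form Poisson processes of rate $\lambda$ that are independent of the run.

A ticket $g=(b,x,u)$ is *active* if $x$ is reset in round $b$ and $w_b(x)<u<w_b(x)\beta^{v(b)}$. Its *level* is then
$$\ell(g)=\big\lceil v(b)-\log_\beta(u/w_b(x))\big\rceil\in\{1,\dots,v(b)\}.$$
Let $K=\beta^2$. Give each ticket an independent integer $\gamma_g\ge0$ with $\Pr(\gamma_g\ge i)=K^{-i}$. These integers do not affect the run. For a round $s$ and $k\in[L]$, define
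$$\begin{aligned}G_{s,k}&=\{g=(b,x,u)\text{ active}:\ s\in B(b),\ \ell(g)=k\},\\ U_{s,k}&=\{g=(b,x,u)\text{ active}:\ s\in B(b),\ \ell(g)\le k\le\ell(g)+\gamma_g\}.\end{aligned}$$
Thus $U_{s,k}$ consists of $G_{s,k}$ and a sparse preview of the lower levels.

**Lemma 4.** *Suppose $g$ is drawn in a repeated use $(a,x)$, and let $s$ be the next round with $x\in E_s$. Then $g\in G_{s,k}$ for some $k$ with $s^{(k)}\le a$.*

*Proof.* Write $g=(b,x,u)$. Then $s\in B(b)$ and $u>w_a(x)\ge w_b(x)$. In every round $c\in(a,s]$, the weight of $x$ is at least $u$ and $x$ is not reset. Therefore $u\beta^{v(c)}<w_b(x)\beta^{v(b)}$. It follows that $g$ is active and that $v(c)<\ell(g)$ for all $c\in(a,s]$. So no block of level $k=\ell(g)$ starts in $(a,s]$. □

Let $A$ be a block of level $k\ge1$ with first round $a$, and let $s\in A$. Every ticket of $G_{s,k}$ has $v(b)\ge k$, and hence $b\le a$. So $G_{s,k}$ can be computed from the tickets and the run up to the resets of round $a$. To compute $U_{s,k}$ at that time, it suffices to know in addition the $\gamma_g$ and the *preview*
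$$Y_A=\{(g,\ell(g)):\ g=(b,x,u)\text{ active},\ b\in A\setminus\{a\},\ \ell(g)+\gamma_g\ge k\}.$$
Finally, for $0\le k\le L$, let $\mathcal V_{s,k}$ consist of the members of $\mathcal W$ that have the same trace as $E_s$ on $G_{s,j}$ for all $j>k$. In particular $\mathcal V_{s,L}=\mathcal W$.

**Guessing the coins.** Consider a Guesser that knows the class, the Learner's strategy and random seed, the earlier interaction, the tickets and the $\gamma_g$. It does not know the coins. It simulates the run, guessing coins as needed. After the resets of round $a$, it does the following for $k=v(a),\dots,1$, where $A$ is the level-$k$ block starting at $a$.

1. It guesses $Y_A$. Each pair $(g,\ell)$ with $g=(b,x,u)$, $b\in A\setminus\{a\}$ and $\ell\in[L]$ is included independently with probability $\rho_A(g)/(1+\rho_A(g))$, where
$$\rho_A(g)=T^{-4}\min\{1,\ (w_a(x)/u)^2\}.$$
2. For each $s\in A$, it guesses the trace of $E_s$ on $G_{s,k}$. To do so, it picks a uniformly random trace of $\mathcal V_{s,k}$ on $U_{s,k}$ and restricts it to $G_{s,k}$. It computes $\mathcal V_{s,k}$ and $U_{s,k}$ from its previous guesses.

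It then simulates the rest of round $a$. A drawn ticket is *forced* if it lies in an already guessed trace of some $E_s$ with $s>a$. Forced tickets are declared ghosts. Every other coin is guessed uniformly, including, at the end, the coins of tickets that were never drawn.

For the actual run, let $2^{-I_1}$ be the product of the probabilities of the correct guesses in Step 1, each computed assuming that all earlier guesses are correct. Define $I_2$ in the same way for Step 2.

**Lemma 5.** $\lambda\,\mathbb EQ\le\mathbb EI_1+\mathbb EI_2$.

*Proof.* Fix everything the Guesser knows, and let $\nu<\infty$ be the number of tickets. Each coin vector $\sigma$ determines a run. Let $F(\sigma)$ be the number of forced tickets when all guesses are correct for this run.

A forced ticket is indeed a ghost. Otherwise its example would be sent before a round in which the Learner errs on it. Hence the Guesser makes all the guesses that are correct for $\sigma$, and outputs $\sigma$, with probability
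$$2^{-I_1(\sigma)-I_2(\sigma)-\nu+F(\sigma)}.$$
These events are disjoint for different $\sigma$. Since the actual $\sigma$ is uniform, $\mathbb E\,2^{F-I_1-I_2}\le1$. Jensen's inequality gives $\mathbb EF\le\mathbb E(I_1+I_2)$, and we may now remove the conditioning.

By Lemma 4, every ticket drawn in a repeated use is forced. The intervals of the repeated uses have total length $Q$, and the ghost tickets are independent of the run. Therefore $\mathbb EF\ge\lambda\,\mathbb EQ$. □

The next lemma explains the choice of $\phi$: the weight removed by the resets pays for the previews.

**Lemma 6.** $\mathbb EI_1\le\lambda N/32$.

*Proof.* Since $\log(1+\rho)\le2\rho$, a block $A$ contributes to $I_1$ at most
$$2\sum_{(g,\ell)}\rho_A(g)\ +\sum_{(g,\ell)\in Y_A}\log\frac1{\rho_A(g)}, \tag{3}$$
where the first sum is over all the pairs considered in Step 1.

Tickets with $b>a$ are independent of $w_a$, and $\int_0^\infty\min\{1,(w/u)^2\}\,du=2w$. By Lemma 1, the first term of (3) has expectation at most
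$$2L|A|\cdot2\lambda\cdot T^{-4}\cdot4T .$$
The block lengths add up to $LN$, so these terms contribute at most $16\lambda NL^2/T^3$.

For the second term, fix a reset $(b,x)$ and write $v=v(b)$, $w=w_b(x)$ and $\phi=\phi_b(x)$. Its tickets can appear in $Y_A$ only when $A\ni b$ has level $k>v$. Such a block starts at $a=b^{(k)}$. An active ticket satisfies
$$u<w\beta^L\le w_a(x)\,2^{z_b(x)-z_a(x)}\beta^L ,$$
and the definition of $\phi$ gives $z_b(x)-z_a(x)\le4^{k-v}\phi$. As $4^{k-v}\phi\ge8$,
$$\log\frac1{\rho_A(g)}\le4L+2L\log\beta+2\cdot4^{k-v}\phi\le4^{k-v}\phi\,L\log\beta .$$

Condition on the run up to this reset, which is independent of the tickets of $(b,x)$. A ticket of level $\ell$ has $u<w\beta^{v-\ell+1}$. So the expected number of these tickets in $Y_A$ is at most
$$\sum_{\ell=1}^v2\lambda w\beta^{v-\ell+1}K^{\ell-k}\le4\lambda\beta w\,K^{v-k}.$$
Multiply the last two bounds and sum over $k>v$, using $\sum_{i\ge1}(4/K)^i\le8/K$. The reset contributes at most $32\lambda\,w\phi\,L\log\beta/\beta$ in conditional expectation. By (1),
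$$\mathbb EI_1\le\lambda N\Big(\frac{16L^2}{T^3}+\frac{96L\log\beta}{\beta}\Big)\le\frac{\lambda N}{32},$$
where the last step uses $L\ge8$. □

**Lemma 7.** *If $\lambda\ge c_0dL\log L$ and $c_0$ is large enough, then $\mathbb EI_2\le\lambda N/32$.*

*Proof.* Fix $s$ and drop it from the notation. The guess at level $k$ is correct with probability $\mathrm{tr}(\mathcal V_{k-1},U_k\setminus G_k)/\mathrm{tr}(\mathcal V_k,U_k)$. Since $U_1=G_1$, the contribution of $s$ to $I_2$ is
$$\log\mathrm{tr}(\mathcal W,U_L)+\sum_{k=1}^{L-1}\log\frac{\mathrm{tr}(\mathcal V_k,U_k)}{\mathrm{tr}(\mathcal V_k,U_{k+1}\setminus G_{k+1})}. \tag{4}$$

Condition on everything except the $\gamma_g$. This fixes the run, the sets $G_k$ and the families $\mathcal V_k$. Given $U_k$, the set $U_{k+1}\setminus G_{k+1}$ keeps each element of $U_k$ independently with probability $1/K$. By Lemma 3, the sum in (4) has expectation at most $2dL\ln K$.

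All tickets of $U_L$ are active and have $b$ in the epoch of $s$. Hence $\mathbb E|U_L|\le T\cdot2\lambda\cdot2T\beta^L$. By Sauer's lemma and Jensen's inequality, the expectation of (4) is at most
$$d\log\big(3+12\lambda T^2\beta^L/d\big)+2dL\ln K\ \le\ O(dL\log L)+d\log(\lambda/d).$$
For large $c_0$ this is at most $\lambda/32$. Sum over the $N$ rounds. □

Lemmas 5, 6 and 7 give (2), which completes the proof of Theorem 1. □

### 2.3 Making the Algorithm Agnostic to $t$, $d$ and $n$

The two failure outputs tell the Teacher which parameter to increase. Let $\mathcal A_{\text{auto}}$ start with $L=8$ and $\lambda=1$, and call $\mathcal A_{\text{reset}}(L,\lambda)$ until $h^*$ is returned. After HEAVY it doubles $\lambda$. After LIGHT it increases $L$ by one and sets $\lambda$ back to $1$.

**Theorem 2.** *Against every worst-case Learner with $h^*\in\mathcal H$, the Teacher $\mathcal A_{\text{auto}}$ reaches $h^*$ with probability one. The expected number of examples it sends is*
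$$O\big(t\log m\cdot\min\{\log n,\ d\log(2t)\log\log(4t)\}\big).$$
*Moreover, with probability at least $1-1/n$ it sends $O(t\log m\log n)$ examples.*

*Proof.* By Theorem 1(a), $L$ never exceeds $L^*=\lceil\log t\rceil+8$. Write $N_L$ for the value of $N$ at parameter $L$. Since $t\le m$, we have $\sum_{L\le L^*}N_L=O(t\log m)$.

Let $\lambda^*$ be the smallest power of two that is at least $\min\{\log n,\ c_0dL^*\log L^*\}$. For each $L$, parts (b) and (c) show that the rate $2^i\lambda^*$ is used with probability at most $4^{-i}$. So the algorithm terminates almost surely. The expected number of examples sent with parameter $L$ is at most
$$N_L\Big(\lambda^*+\sum_{i\ge0}4^{-i}2^i\lambda^*\Big)=3\lambda^*N_L .$$
Summing over $L$ gives the first bound.

At most $n$ values of $L$ are used. By part (b), with probability at least $1-n^{-9}$ every call has $\lambda\le2\log n$. In that case the sum $P$ of all the sending probabilities is $O(t\log m\log n)$. If $S$ counts the examples sent, the running value of $2^S\exp(-P)$ is a nonnegative supermartingale. Thus $S\le2P+2\log n$ with probability at least $1-n^{-2}$. Finally, $n^{-9}+n^{-2}\le1/n$. □

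The same calculation bounds the expected number of rounds by $O(t\log m\log(2\lambda^*))$. Each round evaluates one hypothesis on $\mathcal X$ and takes $O(m\log(2t))$ further real operations.

## 3 A Lower Bound for Every Teacher

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all integers $t\ge1$, $d\ge C$, $m\ge(td)^C$ and $n\ge(t\log m)^C$. Consider the instances with $m$ examples, at most $n$ binary hypotheses, VC dimension at most $d$, and a teaching set of size at most $t$. Suppose a randomized Teacher reaches $h^*$ with probability at least $1/2$ on every such instance, against every Learner. Then, for some such instance and some deterministic Learner, it sends*
$$\Omega\big(t\log m\cdot\min\{\log n,\ d\log(2t)\}\big)$$
*examples in expectation. This holds even if the Teacher knows $t,d,n$ and has unlimited computation.*

We take $h^*\equiv0$ and identify each hypothesis with its set of errors. Put
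$$k=\big\lfloor10^{-3}\min\{\log n,\ d\log(2t)\}\big\rfloor,\qquad R=\lceil\log k\rceil,\qquad M=2^{40R}.$$
By choosing $C$ large, we may assume that $k$ and $d$ exceed any fixed constant. Note that $M\le(2k)^{40}\le(td)^{40}$.

We first build a gadget that hides one of $M$ atoms and costs the Teacher $\Omega(tkR)$ examples. We then nest $\Omega(\log m/R)$ such gadgets.

### 3.1 The Gadget

The points of the gadget are pairs $(y,\kappa)\in[M]\times[t]$, consisting of an *atom* and a *color*. Make the following random choices independently.

- Choose a uniform *special* atom $y^*$. The other atoms are *ordinary*.
- For each *stage* $i\in[R]$ and each atom $y$, choose a uniform *cell* $c_i(y)\in[k]$.
- For each ordinary $y$, choose integer *heights* $\eta_0(y),\dots,\eta_R(y)$ with $\Pr(\eta_i(y)\ge j)=2^{-j}$ for $j\ge0$. All heights of $y^*$ are infinite.

A *state* is a pair $(i,\mathbf j)$ with $i\in[R]$, $\mathbf j\in\mathbb Z_{\ge0}^k$ and $\sum_cj_c<k$. There are at most $R4^k$ states. In state $(i,\mathbf j)$, an atom $y$ is *alive* if $\eta_0(y)\ge i-1$ and $\eta_i(y)\ge j_{c_i(y)}$.

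For each state, draw $4tk2^k$ independent uniform colorings $\chi:[k]\to[t]$. Each one defines a *member* of the gadget,
$$\{(y,\chi(c_i(y))):\ y\text{ is alive in }(i,\mathbf j)\}.$$
There are at most $t16^k$ members, and each contains exactly one point of $\{y^*\}\times[t]$.

**Lemma 8.** *With probability at least $0.9$ the gadget is* good*, meaning that:*

*(i) for each state and all $F_1,\dots,F_k\subseteq[t]$ of size less than $t/2$, some coloring of that state has $\chi(c)\notin F_c$ for all $c$;*

*(ii) the members form a family of VC dimension at most $d-2$.*

*Proof.* A random coloring avoids given sets $F_c$ with probability at least $2^{-k}$. So (i) fails with probability at most $R4^k2^{tk}\exp(-4tk)\le0.01$.

For (ii), put $D=d-1$. If $t\le2^{100}$, there are at most $t16^k\le2^{100+0.404d}<2^D$ members, and we are done. Assume therefore that $t>2^{100}$.

Fix the cells and heights, and a set $S$ of $D$ points. A member is *spread on $S$* if it contains points of $S$ from at least $D/10$ different cells of its stage. Members are spread independently, each with probability at most $2^Dt^{-D/10}$. Since $16^k\le t^{0.016D}$, the expected number of spread members is at most
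$$t16^k\,2^Dt^{-D/10}\le t^{-D/20}.$$
Hence some $S$ has $D$ spread members with probability at most $(Mt)^Dt^{-D^2/20}$. This is at most $0.01$, because $Mt\le t^{41+40\log d}\le t^{D/20-1}$.

Also, some pair of atoms shares a cell in $100$ different stages with probability at most $M^2(R/k)^{100}\le0.01$.

Suppose that neither event occurs, and fix $S$. We count the traces on $S$ of the members that are not spread. Call a stage *colliding* if two distinct atoms occurring in $S$ share a cell in it. There are at most $50D^2$ colliding stages.

In a non-colliding stage, the trace has fewer than $D/10$ points. In a colliding stage $i$, take from each cell met by the trace one point of the trace with smallest height $\eta_i$. These points and $i$ determine the trace. Indeed, in that cell the trace consists of the points of $S$ that have the same color, have $\eta_0\ge i-1$, and have at least the same height $\eta_i$.

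The set $S$ has at most $2^{D/2}$ subsets of size below $D/10$. The total number of traces is therefore at most $D+(1+50D^2)2^{D/2}<2^D$, so $S$ is not shattered. □

**The Learner of a gadget.** The Learner starts in state $(1,\mathbf 0)$ and processes points one at a time. A cell is *full* if at least $t/2$ of the received points, counted with multiplicity, have alive atoms in that cell.

While some cell is full, the Learner *pushes* the first full cell $c$, increasing $j_c$ by one. After $k$ pushes in stage $i$ it moves to state $(i+1,\mathbf 0)$. After $k$ pushes in stage $R$ the gadget is *finished*.

When no cell is full, the Learner's answer is the first member of the current state that avoids all received points. In a good gadget this member exists by (i). In other gadgets, let the answer be empty when there is no such member.

**Lemma 9.** *Let $N_0=\lfloor tkR/100\rfloor$. For a random gadget conditioned on being good, any strategy that sends at most $N_0$ points finishes it with probability at most $0.3$.*

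*Proof.* By Lemma 8, it suffices to prove the bound $0.27$ without the conditioning. We may assume that the strategy is deterministic. After its last point, perform all remaining pushes on cell $1$, so that exactly $Rk$ pushes always occur.

Reveal all colorings at the start, and reveal the map $c_i$ when stage $i$ begins. Reveal the heights through *tests*. A push of cell $c$ tests, for each alive atom in that cell, whether its height reaches the new value of $j_c$. The move to stage $i+1$ tests, for each atom with $\eta_0\ge i-1$, whether $\eta_0\ge i$. The revealed history determines all the answers. An ordinary atom passes each test independently with probability $1/2$, and $y^*$ always passes.

Let $\mathbb E_0$ refer to the same process with no special atom. Let $\Psi(y)$ be $2^r$ if $y$ has taken $r$ tests and passed them all, and $0$ if it has failed one. Then $\Psi(y)$ is the likelihood ratio of the history given $y^*=y$, relative to the process with no special atom.

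Call $y$ *exposed* once $\Psi(y)$ has reached $\Gamma=2^{30R}$, and let $\tilde\Psi(y)$ be $\Psi(y)$ stopped at that time. Under $\mathbb E_0$, both $\tilde\Psi(y)$ and $\tilde\Psi(y)\tilde\Psi(y')$ for $y\ne y'$ are martingales with mean $1$.

*The special atom is rarely exposed.* Fix $i\in[R]$ and $p\in[k]$. Just before the $p$-th push of stage $i$, put
$$Z_c=\frac1M\sum_y\mathbf 1[c_i(y)=c]\,\tilde\Psi(y).$$
The map $c_i$ is independent of the history before it is revealed. By optional stopping, under $\mathbb E_0$ each summand has mean $1/k$, and the product of two distinct summands has mean $1/k^2$. Each summand has second moment at most $\Gamma/k$. Thus $\mathrm{Var}_0(Z_c)\le\Gamma/(kM)$, and
$$\mathbb E_0\max_cZ_c\le\frac1k+\Big(\sum_c\mathrm{Var}_0(Z_c)\Big)^{1/2}\le\frac1k+2^{-5R}\le\frac2k .$$

The pushed cell is determined by the history. By change of measure, the probability that this push tests $y^*$ while it is not yet exposed is at most $\mathbb E_0\max_cZ_c\le2/k$. Including the changes of stage, $y^*$ takes at most $3R$ tests in expectation while not exposed. Exposure requires $30R$ such tests, so it has probability at most $0.1$.

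*Few points land on the special atom.* By the same change of measure, each point lands on a not yet exposed $y^*$ with probability at most $\Gamma/M$. So at least $t/4$ points do so with probability at most $4N_0\Gamma/(tM)\le0.01$.

*Points on ordinary atoms support few pushes.* From any moment on, an ordinary atom is alive in at most $2$ stages in expectation. In each of them it is tested by at most $2$ pushes in expectation. Hence the expected number of pairs (point on an ordinary atom, later push that tests its atom) is at most $4N_0$.

Suppose the strategy finishes the gadget with fewer than $t/4$ points on $y^*$. Then each of the $Rk$ pushes belongs to more than $t/4$ such pairs. This has probability at most $16N_0/(tkR)\le0.16$.

The three probabilities add up to $0.27$. □

### 3.2 Proof of Theorem 3

Let $J=\lfloor\log(m/t)/(40R)\rfloor$. The assumption on $m$ gives $J\ge1$ and $J=\Omega(\log m/R)$. Take $J$ independent gadgets, each conditioned on being good, with special atoms $y_1^*,\dots,y_J^*$.

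The examples are the tuples $(y_1,\dots,y_J,\kappa)\in[M]^J\times[t]$, padded to $m$ with examples on which no hypothesis errs. Let $\mathcal X_p$ consist of the tuples that begin with $y_1^*,\dots,y_{p-1}^*$. For each member $F$ of gadget $p$, the class contains the hypothesis with error set
$$\{(y_1,\dots,y_J,\kappa)\in\mathcal X_p:\ (y_p,\kappa)\in F\}.$$
Together with $h^*$, there are at most $1+Jt16^k\le1+t\log m\cdot n^{0.004}\le n$ hypotheses. The $t$ examples $(y_1^*,\dots,y_J^*,\kappa)$ form a teaching set.

**The VC dimension is at most $d$.** Let $S$ be shattered, with $|S|\ge2$. Let $p\le J$ be the largest index with $S\subseteq\mathcal X_p$. Choose $x\in S$, outside $\mathcal X_{p+1}$ if $p<J$, and choose another $x'\in S$.

Hypotheses from later gadgets omit $x$. A hypothesis from an earlier gadget that contains $x$ meets $S$ exactly in the points with the color of $x$. So all but at most one of the subsets of $S$ containing $x$ are traces of gadget $p$. Each subset of $S\setminus\{x,x'\}$ has two extensions containing $x$, so gadget $p$ shatters $S\setminus\{x,x'\}$. Lemma 8(ii) gives $|S|\le d$.

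**The Learner.** The Learner runs the gadgets in order and processes examples one at a time. While gadget $p$ is current, it is fed the point $(y_p,\kappa)$ of each received example in $\mathcal X_p$, beginning with the examples received earlier. The Learner shows the hypothesis given by the current gadget's answer, which is consistent with all examples received. It shows $h^*$ only after gadget $J$ is finished.

**The number of examples.** Let $S_p$ be the number of points fed to gadget $p$. Fix the Teacher's randomness and the earlier gadgets. The feeding is then a strategy for gadget $p$, so by Lemma 9 this gadget is finished with $S_p\le N_0$ with probability at most $0.3$. Overall it is finished with probability at least $1/2$. Therefore
$$\mathbb ES_p\ge0.2\,(N_0+1)\ge tkR/500 .$$

Consider an example that is first processed while gadget $p$ is current. This event, and the example itself, are independent of gadgets $p+1,\dots,J$. The special atoms of those gadgets are uniform, since goodness is invariant under relabeling atoms. So the example lies in $\mathcal X_{p+1+i}$ with probability at most $M^{-i}$. It is therefore fed to at most $2+\sum_{i\ge1}M^{-i}\le3$ gadgets in expectation.

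The expected number of examples sent is thus at least
$$\frac13\sum_{p=1}^J\mathbb ES_p\ \ge\ \frac{JtkR}{1500}\ =\ \Omega(tk\log m).$$
Some fixed choice of good gadgets attains this bound, and for that choice the Learner is deterministic. □

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, *The online set cover problem*, SIAM J. Comput., 39 (2009), pp. 361–370.

[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, *Adversarial laws of large numbers and optimal regret in online classification*, in STOC, 2021.

[3] O. Ben-Eliezer and E. Yogev, *The adversarial robustness of sampling*, in PODS, 2020.

[4] S. Bhore, A. Gupta, and A. Kumar, *Improved online hitting set algorithms for structured and geometric set systems*, arXiv:2603.14293, 2026.

[5] F. Cicalese, S. Filho, E. Laber, and M. Molinaro, *Teaching with limited information on the learner's behaviour*, in ICML, 2020.

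[6] S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu, *Teaching a black-box learner*, in ICML, 2019, pp. 1547–1555.

[7] I. Doron-Arad and J. Naor, *A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover*, arXiv:2609.12183, 2026.

[8] S. A. Goldman and M. J. Kearns, *On the complexity of teaching*, J. Comput. Syst. Sci., 50 (1995), pp. 20–31.

[9] D. Haussler, N. Littlestone, and M. K. Warmuth, *Predicting $\{0,1\}$-functions on randomly drawn points*, Inf. Comput., 115 (1994), pp. 248–292.

[10] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151.

[11] S. Korman, *On the Use of Randomization in the Online Set Cover Problem*, Master's thesis, Weizmann Institute of Science, 2004.

[12] R. Levin, *An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover*, arXiv:2609.20610, 2026.

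[13] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[14] C. Wu and W. Szpankowski, *Tight stochastic sequential covers for general VC classes with unknown i.i.d. features*, arXiv:2611.00788, 2026.
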